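# Privacy Amplification by Bias Correction in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Diffusion adds a correction step to decentralized gradient descent in order to remove bias. We ask whether this step also changes what a curious node learns about other nodes' records, and show that it does. We prove a finite-horizon privacy bound for PRDO, the private recursive form of Exact Diffusion, that accounts for gradients evaluated at unobserved models. On a ring of $n$ nodes with convex $L_s$-smooth losses and stepsize $1/L_s$, a curious neighbor's squared Gaussian privacy parameter tends to less than $4/n$ of an eavesdropper's. Without the correction, there is no reduction. We determine the limiting factor on every graph. For nonconvex losses, PRDO on a ring attains the $(nN\varepsilon)^{-4/3}$ squared-gradient rate of trusted-server methods, where $N$ is the number of records per node, using only independent noise and one gossip step per update.

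## 1. Introduction

In decentralized learning, a participant sees only the messages of its neighbors. An eavesdropper on all links sees much more, and differential privacy (DP) against it requires each node's own noise to hide that node's records. Against a participant, the noise of other nodes might help as well. Proving this is difficult because a record changes unobserved models, which change other nodes' gradients, which then affect the observed messages.

Fan, Luo, and Zhang [1] introduced Private Recursive Decentralized Optimization (PRDO), which combines Exact Diffusion (ED) [2] with recursive momentum [3]. They consider both observers and prove the same guarantee for each. Their analysis treats the correction as post-processing, as is appropriate for the eavesdropper. We ask whether the correction itself protects records from a participant.

Network DP formalizes such restricted views [4]. Muffliato [5] bounds pairwise privacy losses and uses many gossip rounds per gradient; on rings, its stated privacy–utility trade-off remains at the local-DP level. Matrix-factorization accounting [6] and the Toeplitz analysis of Koskela and Kulkarni [7] treat gossip as a linear Gaussian mechanism and compute its sensitivity by projection. As noted in [7], gradients evaluated at unobserved states are not necessarily covered by these guarantees. Other protocols add cancelling noise along edges [8, 9] or mask dual variables [10].

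Recursive estimation gives a separate improvement. With a trusted server, it yields squared gradient norm of order $(nN\varepsilon)^{-4/3}$ [11–13]. When all messages are public, the corresponding rate is $(\sqrt nN\varepsilon)^{-4/3}$ [14]. To our knowledge, the trusted-server rate has not been established for gossip with independent noise.

We make three contributions.

**(i)** We bound the privacy loss of PRDO against any coalition. The bound allows nonconvex losses, any stepsize, active clipping, and Poisson sampling.

**(ii)** We find the exact long-run privacy of ED at a fixed stepsize. It depends on the graph but not on the stepsize or the curvature bound. On a ring, deleting the correction can increase the squared privacy parameter by a factor exceeding $n/4$.

**(iii)** We show that recursive gradient differences can escape amplification, but inherit it under a suitable schedule when Hessians are Lipschitz. This gives the trusted-server rate on rings.

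Our proof shifts Gaussian noise, as in amplification by iteration [15], and spreads one record's effect along hidden edges, as in [8]. The new step is to store this effect in ED's existing correction variable, where it barely disturbs the hidden gradients.

## 2. Problem and Preliminaries

### 2.1. Problem formulation

Each of $n$ nodes has a data set $D_i$ with $N$ slots. A slot holds a record or is empty, in which case its loss is zero. The objective is
$$
f(x)=\frac1n\sum_i f_i(x),\qquad f_i(x)=\frac1N\sum_{\zeta\in D_i}\ell_i(x;\zeta),\qquad x\in\mathbb R^d .
$$
The mixing matrix $W$ is supported on the communication graph, and $\mathcal L=I-W$. The *ring* has nodes $0,\ldots,n-1$, with $n\ge4$, $W_{ii}=1/2$, and $W_{i,i\pm1}=1/4$. This is the network used in [1].

For a sequence of vectors or matrices, write
$$
\partial a^t=a^t-a^{t-1},\qquad \|a\|_T^2=\sum_{t=0}^{T-1}\|a^t\|^2 .
$$
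Matrix norms are Frobenius norms.

### 2.2. Differential privacy preliminaries

Let $A$ be a nonempty coalition of honest-but-curious nodes. Let $B$ be its set of outside neighbors, and let $H$ contain all remaining nodes. The coalition's *view* consists of its own data and randomness and all messages sent by $A\cup B$.

For $j\notin A$, write $D\sim_jD'$ if one slot of node $j$ holds a record in one data set and is empty in the other, with everything else equal. The views are $(\varepsilon,\delta)$-*indistinguishable* if
$$
\Pr\nolimits_D[O]\le e^\varepsilon\Pr\nolimits_{D'}[O]+\delta
$$
for every event $O$ of the view, in both orders of $D,D'$. The *privacy profile* of a class of pairs is the smallest $\delta$ that works for all of them, as a function of $\varepsilon\ge0$.

The pair $\mathcal N(0,1),\mathcal N(\mu,1)$ has profile [16]
$$
\delta_\mu(\varepsilon)=\mathbb E\big(1-e^{\varepsilon-\mu Z-\mu^2/2}\big)_+,\qquad Z\sim\mathcal N(0,1).
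$$
This function is continuous and increasing in $\mu$.

## 3. Algorithm and Proposed Coupling

PRDO [1] has stepsize $\alpha>0$ and momentum parameter $\gamma\in(0,1]$. Put $\beta=1-\gamma$, and let $\operatorname{clip}_C$ be projection onto the ball of radius $C$. In round $t\ge1$, a record at node $i$ contributes
$$
w_i^t(\zeta)=\gamma\operatorname{clip}_{C_g}\!\big(\nabla\ell_i(x_i^t;\zeta)\big)
+\beta\operatorname{clip}_{C_\Delta}\!\big(\nabla\ell_i(x_i^t;\zeta)-\nabla\ell_i(x_i^{t-1};\zeta)\big).
$$
Its norm is at most $S_\gamma=\gamma C_g+\beta C_\Delta$, the sensitivity scale used in [1].

**Algorithm 1 (PRDO).** Start from $x_i^0=\psi_i^0=x^0$. For $t=0,\ldots,T-1$, each node performs the following steps.

1. Draw a private Poisson batch $\mathcal B_i^t$, with rate $b_0/N$ if $t=0$ and $b/N$ otherwise, where $b\le b_0\le N$.
2. With independent $\xi_i^0\sim\mathcal N(0,\nu_0^2I)$ and $\xi_i^t\sim\mathcal N(0,\nu^2I)$ for $t\ge1$, set
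$$
v_i^0=\frac1{b_0}\sum_{\zeta\in\mathcal B_i^0}\operatorname{clip}_{C_g}(\nabla\ell_i(x^0;\zeta))+\xi_i^0,
\qquad
v_i^t=\beta v_i^{t-1}+\frac1b\sum_{\zeta\in\mathcal B_i^t}w_i^t(\zeta)+\gamma\xi_i^t .
$$
3. Adapt: $\psi_i^{t+1}=x_i^t-\alpha v_i^t$.
4. Correct and send: $\phi_i^{t+1}=\psi_i^{t+1}+x_i^t-\psi_i^t$.
5. Mix: $x_i^{t+1}=\sum_kW_{ik}\phi_k^{t+1}$.

The case $\gamma=1$ is DP-ED. If nodes also omit the correction and send $\psi_i^{t+1}$, the method is DP-DSGD. *Full batches* means $b=b_0=N$.

Stack the node vectors as rows of $X^t,V^t,\Psi^t,\Phi^t,\Xi^t$, and put $\Phi^0=X^0$. The correction variable $Y^t=X^t-\Psi^t$ satisfies $Y^0=0$ and $Y^{t+1}=Y^t-\mathcal L\Phi^{t+1}$. Hence
$$
X^t=W\Phi^t,\qquad \alpha V^t=W\Phi^t-\Phi^{t+1}-\mathcal L\sum_{k=1}^t\Phi^k. \tag{1}
$$

We will change hidden messages so that the last term of (1) imitates a record at node $j$. Let $\mathbf e_j$ be the $j$th coordinate vector. Let $p_j$ minimize $\|\mathbf e_j-\mathcal Lp\|$ over vectors supported on $H$, and define
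$$
h_j=\mathbf e_j-\mathcal Lp_j,\qquad \kappa_j=\|h_j\|^2,\qquad K_j=\|Wp_j\|. \tag{2}
$$
We call $\kappa_j$ the *leakage factor*. By the normal equations, $h_j$ is the orthogonal projection of $\mathbf e_j$ onto
$$
\{h:\ h|_A=0,\ (\mathcal Lh)|_H=0\}.
$$
For a connected network, this space has dimension $|B|$ and contains the indicator of the complement of $A$. Therefore
$$
\sum_{j\notin A}\kappa_j=|B|,\qquad \kappa_j\ge\frac1{n-|A|}.
$$
On the ring with $A=\{0\}$, it consists of the affine functions on $1,\ldots,n-1$, so
$$
\kappa_j=\frac1{n-1}+\frac{3(2j-n)^2}{n(n-1)(n-2)}\le\frac{4n-6}{n(n-1)}<\frac4n. \tag{3}
$$

Because (1) contains a *sum* of messages, a temporary displacement of hidden messages imitates a permanent gradient contribution. The hidden models need to differ only when that contribution changes. Without the correction, they would have to remain displaced, and their gradients would reveal the displacement.

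## 4. Analysis

**Assumption 1 (Smoothness).** Every record loss has an $L_s$-Lipschitz gradient.

**Assumption 2 (Network).** $W$ is symmetric, nonnegative, doubly stochastic, and positive semidefinite. Its second-largest eigenvalue is $\lambda<1$. Write $g=1-\lambda$.

**Assumption 3 (Bounded gradients).** Every record gradient has norm at most $C_g$.

The general privacy bound does not use Assumption 3.

### 4.1. Privacy analysis

Let $\zeta$ be the changed record. Write $w^t=w_j^t(\zeta)$ for $t\ge1$ and $w^t=0$ otherwise. This sequence is defined along a run whether or not the data contain $\zeta$. A *split* is a decomposition $w=a+r$ in which $a^t$ is a measurable function of $\Phi^1,\ldots,\Phi^t$ and vanishes for $t\le0$. Define
$$
\mu(S)^2=\frac{C_g^2}{N^2\nu_0^2}+\frac{TS^2}{N^2\gamma^2\nu^2}.
$$

**Theorem 1 (Privacy against a coalition).** *Under Assumptions 1–2, let $D\sim_jD'$. Suppose that, under each of the two data sets, a split satisfies*
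$$
\sqrt{\kappa_j}\,\|a\|_T+\|r\|_T+2K_j\Big(1+\frac{2\alpha L_s}{\gamma}\Big)\|\partial a\|_T\le S\sqrt T \tag{4}
$$
*with probability at least $1-\eta$. Then the following hold for every $\varepsilon\ge0$.*

*(i) With full batches, the views are $(\varepsilon,\delta_{\mu(S)}(\varepsilon)+\eta)$-indistinguishable.*

*(ii) With Poisson batches, suppose the noise multiplier $z=\min\{b_0\nu_0/C_g,\ b\gamma\nu/S_\gamma\}$ is at least one. For $\delta_0\in(0,1)$, put $\varepsilon_0=[\mu(S_\gamma)^2+2\log(1/\delta_0)]/z$. The views are indistinguishable with parameters*
$$
\big(\varepsilon+\varepsilon_0,\ \ e^{\varepsilon_0}\delta_{\mu(S)}(\varepsilon)+e^\varepsilon\delta_0+\eta+nTe^{-b/3}\big).
$$

For example, let $a^t$ be the clipped-gradient term of $w^t$. Then $\|\partial a\|_T\le\gamma(C_g+L_s\|\partial x_j\|_T)$, with $x_j^{-1}=x^0$. If $\|\partial x_j\|_T\le m\sqrt T$ with probability at least $1-\eta$, condition (4) holds with
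$$
S=\underbrace{\sqrt{\kappa_j}\,\gamma C_g}_{\text{gradient}}
+\underbrace{(1-\gamma)C_\Delta}_{\text{difference}}
+\underbrace{2K_j(\gamma+2\alpha L_s)\Big(\frac{C_g}{\sqrt T}+L_sm\Big)}_{\text{start-up and movement}}. \tag{5}
$$
Appendix A gives a value of $m$ valid for all data sets. The last term vanishes when the iterates settle, even at a fixed stepsize. This leads to an exact result.

**Theorem 2 (Effect of bias correction).** *Under Assumptions 1–3, fix $\mu>0$. Use full batches, $\gamma=1$, and $\nu_0=\nu=C_g\sqrt T/(N\mu)$, the standard calibration for profile $\delta_\mu$ against the eavesdropper. Consider either of the following settings.*

- *(a) $\alpha\le1/L_s$, and the class consists of all data sets with convex losses for which $f$ has a minimizer within distance $R_0>0$ of $x^0$.*
- *(b) $\alpha\le g/(4L_s)$, and the class consists of all data sets with $f(x^0)-\inf f\le\Delta_f$, where $\Delta_f>0$.*

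*Let $T,N\to\infty$ with $T\log T=o(N^2)$, keeping $\alpha$ and the remaining parameters fixed.*

*(i) For every $j\notin A$, the privacy profile of DP-ED converges pointwise to $\delta_{\mu\sqrt{\kappa_j}}$.*

*(ii) For every $j\in B$, the profile of DP-DSGD has limit inferior at least $\delta_{\mu\sqrt{\kappa'}}$. One may take $\kappa'=\alpha L_s$ on any graph and $\kappa'=\sqrt{\alpha L_s}$ on the ring.*

The difference term in (5) has no factor $\sqrt{\kappa_j}$. The next result shows that it cannot have one in general, however small $\alpha$ and $\gamma$ are.

**Proposition 1 (Differences can escape amplification).** *On the ring, take $A=\{0\}$, $j=1$, full batches, and $\nu_0=\nu$. Fix $\alpha>0$, $\gamma\in(0,1)$, and $0<C_\Delta\le C_g\min\{\alpha L_s/2,2\}$. Let $T\to\infty$ with $N\ge T^3$, keeping*
$$
\mu=\frac{(1-\gamma)C_\Delta\sqrt T}{N\gamma\nu}
$$
*fixed. There are adjacent pairs satisfying Assumptions 1 and 3 whose profiles have limit inferior at least $\delta_{\mu\sqrt{8/9}}$.*

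### 4.2. Convergence and privacy

Proposition 1 uses a gradient that changes sign in every round. Lipschitz Hessians and a suitable schedule rule out this behavior, so that Theorem 1 can be applied with $a=w$.

**Theorem 3 (Private convergence).** *Suppose Assumptions 1–3 hold, record Hessians are $L_h$-Lipschitz, and every admissible data set has $f(x^0)-\inf f\le\Delta_f$. Let $0<\varepsilon\le1$, $0<\delta<1/2$, $\kappa\in(0,1]$, and $d_\delta=d+\log(1/\delta)$.*

*There is a data-independent $T_0$ such that, for $T\ge T_0$, full-batch PRDO with the schedule (E.1) is $(\varepsilon,\delta)$-DP for node $j$ against coalition $A$ whenever $\kappa_j\le\kappa$. Every node $i$ satisfies*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_i^t)\|^2
=\mathcal O\Bigg(
\underbrace{\Big[\frac{\kappa\,C_gL_s\Delta_f\,d_\delta\log(1/\delta)}{nN^2\varepsilon^2}\Big]^{2/3}}_{\text{recursive queries}}
+\underbrace{\frac{\sqrt\kappa\,C_g^2\,d_\delta\log(1/\delta)}{nN^2\varepsilon^2}}_{\text{initial query}}
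\Bigg). \tag{6}
$$
*The implied constant is absolute. The threshold $T_0$ is polynomial in the problem parameters and their reciprocals.*

**Remark 1 (Comparison of rates).** On the ring, $\kappa=4/n$ protects every node against every other single node. The first term of (6) is then
$$
\mathcal O\Bigg(\Big[\frac{\sqrt{C_gL_s\Delta_f\,d_\delta\log(1/\delta)}}{nN\varepsilon}\Big]^{4/3}\Bigg),
$$
and it dominates for large $N$. For $d\ge\log(1/\delta)$, this is the trusted-server rate of [11]. It improves on the public-message rate [14] by $n^{2/3}$. The bound in [1] is of order at least $(\sqrt nN\varepsilon)^{-1}$ for every $T$, because $S_\gamma\ge\gamma C_g$.

Both [1] and [14] protect against the stronger observer who sees every link. Secure aggregation would also give the trusted-server rate; Theorem 3 obtains it without changing PRDO's updates.

**Remark 2 (Hessian regularity).** The constant $L_h$ affects only $T_0$. Replacing a smooth loss by $\mathbb E\,\ell(x+sZ)$, with $Z\sim\mathcal N(0,I)$, gives $L_h\le L_s/s$. It changes gradients by at most $L_ss\sqrt d$ and the initial gap by at most $L_ss^2d$. Thus (6) extends to merely smooth losses if nodes can evaluate the smoothed gradients.

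## 5. Ring Example

The table gives the limiting squared privacy parameter relative to the eavesdropper's in setting (a) of Theorem 2. The entries are evaluations of the proved formulas. The experiments in [1] use $n=10$ and $n=32$.

| Method and observer | $n=10$ | $n=32$ | $n=100$ |
|---|---|---|---|
| DP-ED, neighbor, any $\alpha\le1/L_s$ | 0.378 | 0.123 | 0.040 |
| DP-ED, opposite node, any $\alpha\le1/L_s$ | 0.111 | 0.032 | 0.010 |
| DP-DSGD, neighbor, $\alpha=1/(4L_s)$ | $\ge0.5$ | $\ge0.5$ | $\ge0.5$ |
| DP-DSGD, neighbor, $\alpha=1/L_s$ | 1 | 1 | 1 |

**Conclusions.** Bias correction lets the noise of unobserved nodes protect a record even at a large fixed stepsize, and recursive estimation can retain this benefit. The gain depends on the graph and disappears on the complete graph. Theorems 2 and 3 use full batches and long horizons, whose dependence on $n$ we have not optimized.

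# Proof appendices

## A. Notation and network bounds

Let $P=I-\mathbf1\mathbf1^\top/n$, and let bars denote node averages. The matrix $\mathcal G(X)$ has rows $\nabla f_i(x_i)^\top$. For $t<0$, set $X^t=X^0$, and set directions and noises to zero. Equation (1) gives
$$
\Phi^{t+1}=2X^t-X^{t-1}-\alpha\,\partial V^t,\qquad \bar x^{t+1}=\bar x^t-\alpha\bar v^t. \tag{A.1}
$$
Since $\|\mathcal Lp_j\|\le1$, we have $\|Pp_j\|\le1/g$. Since $p_j$ vanishes on $A$, its mean also has absolute value at most $1/g$. Hence $K_j\le\sqrt{n+1}/g$.

**Lemma A.1 (Network gains).** *The map $V\mapsto X-X^0$ is linear, causal, and time invariant. For every input,*
$$
\|PX\|_T\le\frac\alpha g\|V\|_T,\qquad
\|PX\|_T\le\frac\alpha{g^{3/2}}\|\partial V\|_T,\qquad
\|\partial X\|_T\le\frac\alpha{\sqrt g}\|V\|_T .
$$
*The same bounds hold with $(X,V)$ replaced by $(\partial X,\partial V)$.*

*Proof.* Consider an eigenvalue $\tau\in[0,\lambda]$ of $W$. By (A.1), its transfer function is
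$$
-\frac{\alpha\tau(\omega-1)}{\chi(\omega)},\qquad \chi(\omega)=\omega^2-2\tau\omega+\tau .
$$
The roots of $\chi$ have modulus $\sqrt\tau<1$. For $|\omega|=1$, put $c=|\omega-1|^2$ and $l=1-\tau$. Expansion gives
$$
|\chi(\omega)|^2=l^3+\tau(c-l)^2=(l-\tau c)^2+l\tau c^2 .
$$
Thus $|\chi|^2$ is at least $l^3$, at least $l\tau c^2$, and at least their geometric mean. It follows that
$$
\frac{\tau|\omega-1|^k}{|\chi(\omega)|}\le g^{(k-3)/2},\qquad k=0,1,2 .
$$
Parseval's identity and causality give the bounds on the disagreement modes. The average mode enters only the third bound, with gain $\alpha$. Finally, $\partial$ commutes with the map. ∎

Define the accumulated noise by $E^0=\Xi^0$ and $E^t=\beta E^{t-1}+\gamma\Xi^t$, with node average $\bar e^t$. The variances of any one entry, summed over $t<T$, total at most
$$
\nu_0^2/\gamma+T\gamma\nu^2. \tag{A.2}
$$
We use Gaussian concentration in the following form. If a centered Gaussian array $G$ has $d$ independent columns, each of expected squared norm at most $s^2$, then
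$$
\Pr\big[\|G\|>s\big(\sqrt d+\sqrt{2\log(1/\eta_0)}\big)\big]\le\eta_0. \tag{A.3}
$$

By Bernstein's inequality, all batches have at most twice their expected size, except with probability $nTe^{-b/3}$. On this event, every row of $V^t-E^t$ has norm at most $2S_\gamma/\gamma$, by induction. Lemma A.1 therefore shows that (5) always applies with $\eta=\eta_0+nTe^{-b/3}$ and
$$
m=\alpha\sqrt{\frac ng}\left[\frac{2S_\gamma}\gamma+\big(\sqrt d+\sqrt{2\log(1/\eta_0)}\big)\sqrt{\frac{\nu_0^2}{\gamma T}+\gamma\nu^2}\right].
$$

## B. Privacy proof

The first lemma is a form of fully adaptive Gaussian composition [17].

**Lemma B.1 (Predictable shifts).** *Let $Z^0,\ldots,Z^{T-1}$ be independent standard Gaussian vectors, and let $\Theta^t$ be a measurable function of $Z^0,\ldots,Z^{t-1}$. For every measurable $O$,*
$$
\Pr[Z+\Theta\in O,\ \|\Theta\|_T\le\mu]\le e^\varepsilon\Pr[Z\in O]+\delta_\mu(\varepsilon).
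$$

*Proof.* Replace the shifts by zero from the first round in which their cumulative squared norm would exceed $\mu^2$. Append a Gaussian coordinate, ignored by $O$, whose shift brings the total to exactly $\mu^2$. The shifts remain predictable.

Put $J=\sum_t\langle\Theta^t,Z^t\rangle$. Successive conditioning gives $\mathbb Ee^{sJ-s^2\mu^2/2}=1$ for all $s$, so $J\sim\mathcal N(0,\mu^2)$. Under the density $e^{-J-\mu^2/2}$, each $Z^t+\Theta^t$ is standard Gaussian given the past. Hence
$$
\Pr[Z+\Theta\in O]-e^\varepsilon\Pr[Z\in O]
=\mathbb E\big[\mathbf 1\{Z+\Theta\in O\}(1-e^{\varepsilon-J-\mu^2/2})\big]\le\delta_\mu(\varepsilon).\qquad∎
$$

The second lemma compares a sampled contribution with its mean.

**Lemma B.2 (Centering the sampling).** *Let $k\ge2$ be an integer, $q\in[0,1]$, and $s=\|u\|$ with $\binom k2s^2\le1$. The order-$k$ Rényi divergence between $(1-q)\mathcal N(0,I)+q\mathcal N(u,I)$ and $\mathcal N(qu,I)$ is at most $kq^2s^4/2$ in both directions.*

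*Proof.* Let $Y,Y_1,\ldots,Y_k$ be independent centered Bernoulli$(q)$ variables, with variance $v=q(1-q)$. After centering and projecting onto $u$, the likelihood ratio is
$$
R=\mathbb E_Y e^{sYZ-s^2Y^2/2},\qquad Z\sim\mathcal N(0,1).
$$
Integrating over $Z$ and using $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb ER^k=\mathbb E\exp\Big(s^2\sum_{l<l'}Y_lY_{l'}\Big)\le1+\binom k2v^2s^4 .
$$
The same calculation at order two gives $\mathbb E(R-1)^2\le v^2s^4$.

Jensen's inequality gives $R\ge e^{-vs^2/2}$. Taylor expansion at $R=1$ therefore yields
$$
\mathbb ER^{1-k}\le1+\binom k2e^{(k+1)vs^2/2}v^2s^4\le1+\binom k2q^2s^4 .
$$
The last step uses $(k+1)s^2/2\le3/2$ and $e^{3q/2}(1-q)^2\le1$. Take logarithms and divide by $k-1$. ∎

**Proof of Theorem 1.**

*Step 1: fix the sampling.* Condition on the sampling indicators of all unchanged slots. Define a *centered run* by including the changed slot in every round with weight $1/N$. This is the actual run if batches are full or the slot is empty.

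For $t\ge1$, let $Q_D^t(\Phi)$ be the matrix of fresh queries in this run, so that
$$
V^t-\beta V^{t-1}=Q_D^t(\Phi)+\gamma\Xi^t .
$$
Let $\iota=1$ if $D$ holds the record and $\iota=-1$ otherwise. Along any transcript,
$$
Q_D^t(\Phi)=Q_{D'}^t(\Phi)+\frac\iota N\mathbf e_j(w^t)^\top. \tag{B.1}
$$
Let $\Omega$ be the event that (4) holds and that every node's total sampling weight in the centered run is at most two in each round $t\ge1$. It is determined by the transcript and the fixed indicators. By Bernstein's inequality, it fails in either actual run with probability at most $\eta+nTe^{-b/3}$. For full batches, the second term is absent.

*Step 2: change only hidden messages.* Write $p=p_j$ and $h=h_j$. Given a centered run on $D$, set $s^t=0$ for $t\le1$, and define
$$
s^{t+1}=\beta s^t+a^t,\qquad \Phi'^t=\Phi^t+\frac{\iota\alpha}N\,p\,(\partial s^t)^\top .
$$
The transcripts agree on $A\cup B$. Define $X'$ and $V'$ from $\Phi'$ by (1). Using $p=Wp+\mathcal Lp$, we obtain
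$$
X'^t-X^t=\frac{\iota\alpha}NWp\,(\partial s^t)^\top,\qquad
V'^t-V^t=-\frac\iota N\Big[\mathcal Lp\,(s^{t+1})^\top+Wp\,(\partial^2s^{t+1})^\top\Big]. \tag{B.2}
$$

*Step 3: identify the required noise.* Let $\Xi'$ be the noise with which the centered run on $D'$ produces $\Phi'$. Since $V'^0=V^0$, the initial shift has norm at most $C_g/N$. For $t\ge1$, equations (B.1), (B.2), and $\mathbf e_j=h+\mathcal Lp$ give
$$
\gamma(\Xi'^t-\Xi^t)=\frac\iota N\Big[h(a^t)^\top+\mathbf e_j(r^t)^\top-Wp\,(\partial^2a^t)^\top\Big]+Q_{D'}^t(\Phi)-Q_{D'}^t(\Phi'). \tag{B.3}
$$
The right side depends only on $\Phi^1,\ldots,\Phi^t$, hence only on noise drawn before round $t$. Its rows in $A$ vanish, because $h$, $\mathbf e_j$, and $Wp$ vanish there. Thus the two runs give the same view, including the coalition's own noise.

*Step 4: bound the response of hidden gradients.* Clipping is nonexpansive. On $\Omega$, Assumption 1 gives
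$$
\|Q_{D'}^t(\Phi)-Q_{D'}^t(\Phi')\|\le2L_s\big(\|X'^t-X^t\|+\beta\|X'^{t-1}-X^{t-1}\|\big).
$$
The recursion for $s$ gives $\|\partial s\|_T\le\|\partial a\|_T/\gamma$. Therefore
$$
\|Q_{D'}(\Phi)-Q_{D'}(\Phi')\|_T\le\frac{4\alpha L_sK_j}{N\gamma}\|\partial a\|_T .
$$
Also $\|\partial^2a\|_T\le2\|\partial a\|_T$. By (4), the sequence in (B.3) has norm at most $S\sqrt T/N$. After division by the noise standard deviations, the whole shift has norm at most $\mu(S)$ on $\Omega$.

Apply Lemma B.1 and average over the fixed indicators. Writing $\widetilde\Pr$ for centered runs, we get
$$
\widetilde\Pr_D[O\cap\Omega]\le e^\varepsilon\,\widetilde\Pr_{D'}[O]+\delta_{\mu(S)}(\varepsilon). \tag{B.4}
$$
The argument covers both orders of the pair, so this proves (i).

*Step 5: restore the sampling.* Compare the actual and centered runs for the data set that holds the record. Take $k=\lfloor z\rfloor+1$, so that $\binom k2\le z^2$. Given the past, Lemma B.2 applies in every round with $s\le1/z$. Moreover, $qs\le C_g/(N\nu_0)$ initially and $qs\le S_\gamma/(N\gamma\nu)$ afterwards.

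Uniform conditional Rényi bounds add under composition. A total bound $c$ at order $k$ implies $(c+\log(1/\delta_0)/(k-1),\delta_0)$-indistinguishability [18]. Here
$$
c\le\frac{k\,\mu(S_\gamma)^2}{2z^2}\le\frac{\mu(S_\gamma)^2}z,\qquad k-1\ge\frac z2 .
$$
The two runs are thus $(\varepsilon_0,\delta_0)$-indistinguishable, even if the full transcript and the fixed indicators are revealed. Apply this comparison on whichever side of (B.4) holds the record, and add the probability that $\Omega$ fails. This proves (ii). ∎

## C. Movement bounds

In this appendix, Assumptions 1–3 hold, batches are full, and either $\gamma=1$ or $C_\Delta\ge2C_g$. Clipping then has no effect, and induction gives
$$
V^t=\mathcal G(X^t)+E^t .
$$
The first lemma uses a standard primal–dual energy; see [19].

**Lemma C.1 (Convex losses).** *In setting (a) of Theorem 2,*
$$
\mathbb E\|\partial X\|_T^2\le3n\big(R_0^2+\alpha^2C_g^2/g+2\alpha^2d\nu^2T\big).
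$$

*Proof.* Let every row of $X^*$ equal the given minimizer. Define
$$
\widetilde X^t=X^t-X^*,\qquad \widetilde Y^t=Y^t-\alpha\mathcal G(X^*),\qquad \widetilde G^t=\mathcal G(X^t)-\mathcal G(X^*),
$$
and put $Z^t=\widetilde X^t-\alpha\widetilde G^t-\alpha\Xi^t$. The rows of $\widetilde Y^t$ sum to zero, and
$$
\widetilde X^{t+1}=W(Z^t+\widetilde Y^t),\qquad \widetilde Y^{t+1}=W\widetilde Y^t-\mathcal LZ^t .
$$
For $\tau\in[0,1)$, we have the identity
$$
\tau\|u+y\|^2+\frac{\|\tau y-(1-\tau)u\|^2}{1-\tau}=\|u\|^2+\frac{\|y\|^2}{1-\tau}-\|y\|^2 .
$$
Apply it to each disagreement mode of the energy
$$
\mathcal E_t=\|\widetilde X^t\|^2+\langle\widetilde Y^t,\mathcal L^\dagger\widetilde Y^t\rangle,
$$
using $\tau^2\le\tau$. On the average mode, $\widetilde X^{t+1}$ equals $Z^t$. Convexity, smoothness, and $\alpha\le1/L_s$ give $\langle\widetilde X^t,\widetilde G^t\rangle\ge\alpha\|\widetilde G^t\|^2$. Consequently,
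$$
\mathbb E\mathcal E_{t+1}\le\mathbb E\big[\mathcal E_t-\alpha^2\|\widetilde G^t\|^2-\|\widetilde Y^t\|^2\big]+\alpha^2nd\nu^2 .
$$
Sum over $t$, using $\mathcal E_0\le n(R_0^2+\alpha^2C_g^2/g)$. The claim follows from $\partial X^{t+1}=\widetilde Y^{t+1}-\alpha\widetilde G^t-\alpha\Xi^t$. ∎

The second lemma is a pathwise version of the descent argument in [1].

**Lemma C.2 (Nonconvex losses).** *Suppose $\alpha\le g/(4L_s)$ and $f(x^0)-\inf f\le\Delta_f$. Put*
$$
\Upsilon=\frac{\alpha L_s}g\Big(\frac{\|E\|_T}{\sqrt n}+\frac{C_g}{\sqrt g}\Big).
$$
*For every noise realization,*
$$
\frac{L_s}{\sqrt n}\|PX\|_T\le\frac43\Upsilon+\frac1{12}\|\bar v\|_T, \tag{C.1}
$$
$$
\|\nabla f(\bar x)\|_T^2+\frac12\|\bar v\|_T^2\le\frac{2\Delta_f}\alpha+2\|\bar e\|_T^2+8\Upsilon^2. \tag{C.2}
$$

*Proof. Step 1: disagreement.* Let $M^t=\mathcal G(\mathbf1(\bar x^t)^\top)$ for $t\ge0$, and let $M^t=0$ otherwise. Then
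$$
\|V-M\|_T\le L_s\|PX\|_T+\|E\|_T,\qquad \|\partial M\|_T\le\sqrt n\,(C_g+\alpha L_s\|\bar v\|_T).
$$
Apply the first bound of Lemma A.1 to the input $V-M$ and the second to $M$. Absorbing $\|PX\|_T/4$ gives (C.1).

*Step 2: descent.* Smoothness and (A.1) give
$$
f(\bar x^{t+1})\le f(\bar x^t)-\frac\alpha2\|\nabla f(\bar x^t)\|^2-\frac{3\alpha}8\|\bar v^t\|^2+\frac\alpha2\|\bar v^t-\nabla f(\bar x^t)\|^2 .
$$
The last squared norm is at most $2\|\bar e^t\|^2+2L_s^2\|PX^t\|^2/n$. By (C.1),
$$
\frac{2L_s^2}n\|PX\|_T^2\le8\Upsilon^2+\frac1{36}\|\bar v\|_T^2 .
$$
Summing the descent inequalities proves (C.2). ∎

## D. Fixed stepsizes

Constants in this appendix may depend on the fixed parameters, but not on $T$, $N$, or the data. The lower bounds use losses that depend on one coordinate, so we take $d=1$ and $x^0=0$ there. We call a quantity *observable* if it is a function of the view that does not depend on which of $D,D'$ is used. We need two facts.

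**Testing.** Suppose an observable converges in law to $\mathcal N(0,1)$ under $D'$ and to $\mathcal N(\mu',1)$ under $D$, with $\mu'>0$. Thresholding it at $\varepsilon/\mu'+\mu'/2$ shows that the profile has limit inferior at least $\delta_{\mu'}(\varepsilon)$.

**Stability.** Suppose $V^t=(\theta/\alpha)X^t+U^t$ with $\theta\in[0,1]$, and put $\Sigma^t=\sum_{k=1}^t\Phi^k$. Equation (1) becomes
$$
\Sigma^{t+1}=W\big[(2-\theta)\Sigma^t-(1-\theta)\Sigma^{t-1}\big]-\alpha U^t .
$$
For $\tau\in[0,\lambda]$, the polynomial $\omega^2-\tau(2-\theta)\omega+\tau(1-\theta)$ is positive at $\pm1$ and has constant term in $[0,1)$. Its roots therefore lie inside the unit disk, uniformly in $\tau,\theta$ by compactness. Thus $P\Sigma$ and $P\Phi$ are convolutions of $U$ with uniformly summable kernels. In particular,
$$
\sup_t\mathbb E\|U^t\|^2=\mathcal O(\nu^2)\quad\Longrightarrow\quad\sup_t\mathbb E\big(\|P\Sigma^t\|^2+\|P\Phi^t\|^2\big)=\mathcal O(\nu^2). \tag{D.1}
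$$
In that case, the coalition can estimate any entry of $\Sigma^t$ or $\Phi^t$ by one of its own entries, with root-mean-square error $\mathcal O(\nu)$.

**Proof of Theorem 2.**

*Step 1: upper bound.* In setting (a), Lemma C.1 gives
$$
\mathbb E\|\partial X\|_T^2=\mathcal O(1+T\nu^2).
$$
In setting (b), the same bound follows from Lemma C.2 and $\|\partial X\|_T\le\alpha\sqrt n\|\bar v\|_T+2\|PX\|_T$.

Take $m=(T^{-1}+\nu^2)^{1/4}$, which tends to zero. By Markov's inequality, (5) applies with $\eta=\mathcal O(m^2)$. Hence $S\to\sqrt{\kappa_j}C_g$ and $\mu(S)\to\mu\sqrt{\kappa_j}$. Theorem 1 gives the upper bound in (i).

*Step 2: a hard pair.* Give every node $N-1$ Huber losses with derivative $\operatorname{clip}_{C_g}(L_sx)$. In $D'$, leave the remaining slots empty. In $D$, put the loss $C_gx$ in the last slot of node $j$. The minimizers lie within $\mathcal O(1/N)$ of zero, so both data sets belong to both classes for large $N$.

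While all models stay in $[-C_g/L_s,C_g/L_s]$, we have
$$
V^t=\frac\theta\alpha X^t+U^t,\qquad \theta=\alpha L_s\frac{N-1}N,\qquad U^t=\Xi^t+\mathbf1_D\frac{C_g}N\mathbf e_j ,
$$
where $\mathbf1_D$ is one under $D$ and zero under $D'$. This linear model is stable for both algorithms. For ED, the disagreement modes were treated above, and the average contracts by $1-\theta$. For DP-DSGD, every mode contracts by a factor of at most $1-\theta$.

Its iterates are therefore $\mathcal O_{\Pr}(\nu\sqrt{\log T})=o_{\Pr}(1)$ uniformly over $t\le T$. With probability tending to one, the actual and linear runs coincide. We may work with the linear runs.

*Step 3: a test for ED.* Let $h=h_j$. Since $\mathcal Lh$ is supported on $A\cup B$, every $h^\top\mathcal L\Phi^t$ is observable. Summing (1) gives
$$
\alpha\sum_{t<T}h^\top U^t=(1-\theta)h^\top\Sigma^{T-1}-h^\top\Sigma^T+\text{observable}.
$$
By (D.1), the coalition can estimate $\sum_th^\top U^t$ with error $\mathcal O_{\Pr}(\nu)$. This sum is Gaussian, with mean $\mathbf1_DT\kappa_jC_g/N$ and variance $T\kappa_j\nu^2$. Its standardized mean under $D$ is $\mu\sqrt{\kappa_j}$, and the estimation error is negligible. The testing fact completes (i).

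*Step 4: a test for DP-DSGD.* Now $\Phi^{t+1}=(1-\theta)W\Phi^t-\alpha U^t$. With $G=[I-(1-\theta)W]^{-1}$, summation gives
$$
\Sigma^T=-\alpha G\sum_{t<T}U^t-(1-\theta)GW\Phi^T .
$$
The last term is $\mathcal O_{\Pr}(\nu)$, and entry $j$ of $\Sigma^T$ is observable for $j\in B$. The squared standardized mean of its leading term is
$$
\mu^2\frac{G_{jj}^2}{(G^2)_{jj}}\ge\mu^2\theta G_{jj},
$$
because $G^2\preceq G/\theta$. On every graph, $G_{jj}\ge1$. On the ring, return probabilities are at least those of the lazy walk on the integers, so
$$
G_{jj}\ge\sum_{k\ge0}(1-\theta)^k\binom{2k}k4^{-k}=\theta^{-1/2}.
$$
Since $\theta\to\alpha L_s$, this proves (ii). ∎

**Proof of Proposition 1.**

*Step 1: an alternating record.* Give every node $N-1$ losses $-C_gx$, and put $\Lambda=\alpha C_g(N-1)/N$. Leave the other slots empty, except that in $D$ node 1 holds a loss with derivative
$$
\frac{C_\Delta}2\cos(\pi x/\Lambda).
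$$
For $N\ge5$, Assumptions 1 and 3 hold, and neither clipping operation is active.

Without this record or noise, the run is $V^t=-(\Lambda/\alpha)\mathbf1$ and $\Phi^t=t\Lambda\mathbf1$. Denote deviations from that run by $\widehat V,\widehat\Phi$, and set them to zero at negative times. For $t\ge1$,
$$
\widehat V^t-\beta\widehat V^{t-1}=\mathbf1_D\,\mathbf e_1w^t/N+\gamma\Xi^t. \tag{D.2}
$$
Thus $\widehat V^t=\mathcal O(\nu)$ in root mean square, uniformly in $t$. By (D.1) with $\theta=0$, the same holds for $P\widehat\Phi^t$. The average of $\widehat\Phi^t$ is $\mathcal O(T\nu)=o(1)$, because $N\ge T^3$. Consequently,
$$
\sup_{1\le t<T}\mathbb E\big|w^t-(-1)^t(1-\gamma/2)C_\Delta\big|\to0. \tag{D.3}
$$

*Step 2: an alternating test.* Define $h(0)=0$ and $h(k)=(-1/3)^{k-1}$ for $1\le k<n$. Then $\|h\|^2\le9/8$, and $Wh=-h/3$ on $H$. Put $y^t=h^\top\widehat\Phi^t$ and $c^t=y^t-y^{t-1}/3$. Equation (A.1) gives
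$$
-\alpha h^\top\partial\widehat V^t=c^{t+1}+c^t+\text{observable}.
$$
After multiplication by $(-1)^t$ and summation over $t<T$, the first two terms on the right telescope to $\pm c^T$. By (D.1), the coalition can estimate $c^T$ with error $\mathcal O_{\Pr}(\nu)$.

Up to endpoint terms of size $\mathcal O_{\Pr}(\nu)$,
$$
\sum_{t=1}^{T-1}(-1)^th^\top(\widehat V^t-\beta\widehat V^{t-1})=\frac{1+\beta}2\sum_{t=0}^{T-1}(-1)^th^\top\partial\widehat V^t .
$$
The coalition can therefore estimate the left side to the same accuracy. Divide it by $\gamma\nu\sqrt T\|h\|$. By (D.2) and (D.3), the limit is standard normal under $D'$. Under $D$, it has variance one and mean
$$
\frac{(1-\gamma/2)\mu}{(1-\gamma)\|h\|}\ge\mu\sqrt{8/9}.
$$
The testing fact proves the claim. ∎

## E. Parameter choices and rates

Set
$$
\mu=\frac\varepsilon{2\sqrt{2\log(2/\delta)}},\qquad \tilde d=\big(\sqrt d+\sqrt{2\log(6/\delta)}\big)^2 .
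$$
The Gaussian tail bound gives $\delta_\mu(\varepsilon)\le\Pr[Z>\varepsilon/\mu-\mu/2]\le\delta/2$. Define
$$
\rho=\max\left\{\Big(\frac{24\kappa\tilde dC_gL_s\Delta_f}{nN^2\mu^2}\Big)^{1/3},\ \Big(\frac{6\sqrt\kappa\,\tilde dC_g^2}{nN^2\mu^2}\Big)^{1/2}\right\},
$$
$$
\Gamma=\max\Big\{\frac{4L_s\Delta_f}{C_g\rho},\ \frac1{\sqrt\kappa}\Big\},\qquad \sigma^2=\frac{n\rho^2}{\tilde d}.
$$
None of these quantities depends on $T$. The schedule is
$$
\alpha=\frac{\Delta_f}{\rho^2T},\qquad \gamma=\frac\Gamma T,\qquad \nu_0^2=\Gamma\sigma^2,\qquad \nu^2=\frac{\sigma^2}\gamma,\qquad C_\Delta=2C_g. \tag{E.1}
$$
Checking the two possible values of $\Gamma$ gives
$$
\frac{6\kappa\Gamma C_g^2}{N^2\sigma^2}\le\mu^2. \tag{E.2}
$$

**Proof of Theorem 3.** Take $T$ large enough that $\gamma\le1$ and $\alpha\le g/(4L_s)$. In this proof, $\mathcal O$ hides factors that are independent of $T$ and of the data. They are polynomial in $n,N,d,1/g,L_h$ and in $L_s,C_g,\Delta_f,\kappa,\varepsilon,\log(1/\delta)$ and their reciprocals.

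*Step 1: stationarity.* The quantity in (A.2) equals $2T\sigma^2$. Hence
$$
\mathbb E\|\bar e\|_T^2\le2T\rho^2,\qquad \mathbb E\|E\|_T^2=\mathcal O(T),\qquad \mathbb E\Upsilon^2=\mathcal O(1/T).
$$
By (C.2), $\mathbb E\|\nabla f(\bar x)\|_T^2\le6T\rho^2+\mathcal O(1/T)$.

Since $\|V\|_T\le\sqrt{nT}C_g+\|E\|_T$, Lemma A.1 gives $\mathbb E\|PX\|_T^2=\mathcal O(1/T)$. Smoothness then gives $\mathbb E\|\nabla f(x_i)\|_T^2\le7T\rho^2$ for large $T$. This proves (6).

*Step 2: first and second differences of the models.* For $t\ge1$, we have $\partial E^t=\gamma(\Xi^t-E^{t-1})$. The summed variances of one entry of $\partial E$ are therefore at most
$$
\nu_0^2+T\gamma^2\nu^2+2T\gamma^2\sigma^2\le4\Gamma\sigma^2 .
$$
Three applications of (A.3) show that, with probability at least $1-\delta/2$,
$$
\|\bar e\|_T^2\le2T\rho^2,\qquad \|E\|_T=\mathcal O(\sqrt T),\qquad \|\partial E\|_T=\mathcal O(1).
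$$
Work on this event. Lemma A.1 gives $\|\partial X\|_T=\mathcal O(T^{-1/2})$, and hence
$$
\|\partial V\|_T\le\sqrt nC_g+L_s\|\partial X\|_T+\|\partial E\|_T=\mathcal O(1).
$$
Applying Lemma A.1 to $\partial V$ gives
$$
\|P\partial X\|_T+\|\partial^2X\|_T=\mathcal O(1/T). \tag{E.3}
$$
By (C.2), $\|\bar v\|_T^2\le13T\rho^2$ for large $T$. Since $\Gamma C_g\ge4L_s\Delta_f/\rho$, it follows for large $T$ that
$$
L_s\|\partial x_j\|_T\le\frac{\sqrt{13}\,L_s\Delta_f}{\rho\sqrt T}+\mathcal O(1/T)\le\frac{\Gamma C_g}{\sqrt T}. \tag{E.4}
$$

*Step 3: the recursive query varies slowly.* Let $u^t=\nabla\ell_j(x_j^t;\zeta)$, so that $u^t=u^0$ for $t<0$. Then $w^t=\gamma u^t\mathbf1\{t\ge1\}+\beta\,\partial u^t$, and (E.4) gives
$$
\|w\|_T\le\frac{2\Gamma C_g}{\sqrt T}.
$$
Taylor expansion around $x_j^{t-1}$ gives
$$
\|\partial^2u^t\|\le L_s\|\partial^2x_j^t\|+\frac{L_h}2\big(\|\partial x_j^t\|^2+\|\partial x_j^{t-1}\|^2\big).
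$$
Bound the $\ell_2$ norm of the remainder sequence by its $\ell_1$ norm. Equations (E.3) and (E.4) then yield
$$
\|\partial w\|_T\le\gamma C_g+\gamma L_s\|\partial x_j\|_T+L_s\|\partial^2x_j\|_T+L_h\|\partial x_j\|_T^2=\mathcal O(1/T).
$$

*Step 4: apply the privacy bound.* Use the split $a=w$, $r=0$. The ratio $\alpha/\gamma$ does not depend on $T$, and $K_j\le\sqrt{n+1}/g$. Thus (4) holds for every admissible data set with $\eta=\delta/2$ and
$$
S\sqrt T=\frac{2\sqrt\kappa\,\Gamma C_g}{\sqrt T}+\mathcal O(1/T).
$$
Using $\gamma^2\nu^2=\Gamma\sigma^2/T$, $1/\Gamma\le\kappa\Gamma$, and (E.2), we obtain
$$
\mu(S)^2=\frac{C_g^2}{N^2\sigma^2}\Big(\frac1\Gamma+4\kappa\Gamma\Big)+\mathcal O(T^{-1/2})\le\frac56\mu^2+\mathcal O(T^{-1/2}).
$$
This is at most $\mu^2$ once $T$ exceeds a polynomial threshold. Theorem 1(i) now gives $(\varepsilon,\delta)$-DP. ∎
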